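# Learning without a Learning Channel: The Cost of Exact Recirculation in Circular Tanh Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Baldi and Sadowski predicted that a circular autoencoder can reach critical points of its global error using only local rules and its own forward connections. We study what this requires in tanh networks of any depth. Our lower bounds apply to all tame (o-minimally definable) local rules whose only memory across examples is the weights, on almost every training set with more than twice as many examples as parameters. They concern regular critical points, at which the per-example gradient has nonsingular covariance. First, suppose that outputs, errors, or fixed mixtures of them are recirculated, and that the visible layer is more than twice as wide as the first hidden layer plus one. Then no regular critical point is an attractor, whatever the rule and the number of cycles. Second, the same holds for every deterministic algorithm using fewer cycles than there are neurons in the last hidden layer, if the visible layer is sufficiently wide. For one hidden layer of $k$ neurons and at least $k^3+3$ visible neurons, the threshold is exactly $k$ cycles. Third, randomness removes the obstruction. With nonzero weights and exact arithmetic, four cycles give an unbiased gradient at any depth, without knowledge of the weights and without a broadcast wire.

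## 1 Introduction

A synapse in a physical network can use only the signals that reach it. In a feedforward network the targets do not reach the deep synapses, so optimal learning requires a separate learning channel [2]. Circular autoencoders appear to escape this argument. Their output layer is their input layer, and information about the error can be sent around the loop a second time. This is recirculation, introduced by Hinton and McClelland [3].

Baldi and Sadowski [1, Section 3.3] turned this observation into a prediction: there should be entirely local algorithms that need no learning channel and converge to critical points of the global error. They proposed a family of candidates, related them to random backpropagation [4], and proved convergence for linear networks with one visible neuron. For nonlinear networks the evidence has been approximate or experimental [1, 3, 5].

We show that in tanh networks the prediction can be fulfilled, but that the proposed algorithms do not make the critical points attracting. Let $n$ be the number of visible neurons, and let $N_1$ and $N$ be the widths of the first and last hidden layers. The first two results concern tame rules, regular critical points, and almost every training set with more than twice as many examples as parameters.

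1. **Recirculating outputs or errors is not enough** (Theorem 5.1). If $n\ge 2N_1+2$, no regular critical point is an attractor. This holds for every local rule and any number of cycles.
2. **Deterministic algorithms need about one cycle per neuron** (Theorems 6.1 and 6.2). Let neurons perform arbitrary tame computations and know all the weights. For $n>16\max(N_1,N)^6$, at least $N$ cycles are still needed, and $N+N_1+1$ suffice. For one hidden layer and $n\ge N^3+3$, the threshold is exactly $N$.
3. **Four randomized cycles suffice** (Theorem 7.1). With nonzero weights and exact arithmetic, a local rule of the predicted Hebbian form performs stochastic gradient descent. It converges to the critical set provided the weights stay bounded.

The negative results are about exact optimality. They are compatible with the low errors observed in simulations.

The closest earlier negative results are of a different kind. The argument of [2] relies on the targets being unavailable, which is not the case here. Garg and Vempala [6] show that one particular rule, feedback alignment, can be suboptimal in linear networks. Prada et al. [7] bound the time needed for credit to travel across a physical substrate. On the positive side, node perturbation and forward gradients [8, 9] are unbiased, but they assume that a global scalar is delivered to every neuron.

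Sections 2 and 3 define the networks and the algorithms. Section 4 shows that a successful rule must compute the gradient itself. Sections 5, 6 and 7 analyze passive, deterministic and randomized recirculation. Two longer proofs are in the Appendices.

## 2 Circular Autoencoders and Backpropagation

### 2.1 Architecture

The layers are numbered $0,\dots,L$, with $L\ge2$. Layers $0$ and $L$ consist of the same $n$ visible neurons. The hidden widths are $N_1,\dots,N_{L-1}$, and we write $N=N_{L-1}$ and $k=\min_hN_h$. The forward pass on $x\in\mathbb R^n$ is

$$O^0=x,\qquad S^h=A^hO^{h-1}+\beta^h,\qquad O^h=\tanh S^h\ \ (0<h<L),\qquad \hat x=\sigma(S^L).$$

We abbreviate $B=A^1$ and $A=A^L$. The weights leaving visible neuron $m$ form the column $b_m$ of $B$, and those entering it form the row $a_m^\top$ of $A$. The vector $w\in\mathbb R^d$ collects all weights and biases.

### 2.2 Backpropagation

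The loss $\ell(w,x)$ is half the squared error, with $\sigma$ the identity, or the cross-entropy, with $\sigma$ logistic. It may include a weight decay $\lambda\|w\|^2/2$ with $\lambda\ge0$. Put

$$e=x-\hat x,\qquad \delta^h=-\partial\ell/\partial S^h,\qquad g=-\nabla_w\ell,\qquad J=\partial S^L/\partial S^1 .$$

Then $\delta^L=e$ and $\delta^1=J^\top e$. The component of $g$ at the synapse from $j$ to $i$ is $\delta_iO_j-\lambda w_{ij}$. In particular, its first-layer block is

$$g_B=J^\top(x-\hat x)\,x^\top-\lambda B. \tag{1}$$

Both $J$ and $\hat x$ depend on $x$ only through $Bx$.

For a training set $X=(x^1,\dots,x^K)$, a *critical point* is a zero of $\bar g(w,X)=\sum_\kappa g(w,x^\kappa)$. "Almost every training set" refers to Lebesgue measure on $\mathbb R^{nK}$.

### 2.3 Regular Points

We call $w$ *regular* if there is no $c\ne0$ for which $c^\top g(w,x)$ is constant in $x$. Equivalently, $g(w,x)$ has nonsingular covariance when $x$ is uniform on a cube. This is an open condition. It excludes networks with redundant parameters, such as duplicated or silent neurons.

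**Proposition 2.1** *A point $w$ is regular if it satisfies the following condition.*

*(G) The matrix $B$ has rank $N_1$, every hidden neuron has a nonzero outgoing weight, and each of $A^2,\dots,A^{L-1}$ has rows that are linearly independent over $\mathbb Q$.*

The proof is in Appendix A. When $n\ge N_1$, almost every $w$ satisfies (G). With one hidden layer, (G) says only that $B$ has full row rank and $A$ has no zero column.

## 3 Local Learning and Recirculation Algorithms

### 3.1 General Recirculation

Cycle $0$ is the forward pass. In each further cycle $t=1,\dots,T$, the visible layer emits a signal, which travels once around the loop.

- A neuron receives only the weighted sum $\sum_jw_{ij}O_j(t)$.
- It emits any function of what it has received so far. Visible neuron $m$ also knows $x_m$.
- After the last cycle, each synapse changes by a function of the histories of its two neurons. Each bias changes by a function of the history of its neuron.

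These functions may differ from one neuron or synapse to another. For the lower bounds, they may also depend on the whole of $w$. Nothing but $w$ is remembered from one example to the next.

Let $V(w,x)\in\mathbb R^d$ be the resulting update, averaged over any noise. As in [1], learning with a small rate is modeled by

$$\frac{dw}{ds}=\bar V(w,X),\qquad \bar V(w,X)=\sum_\kappa V(w,x^\kappa).$$

An *equilibrium* is a zero of $\bar V$.

### 3.2 Passive Recirculation

We call an algorithm *passive* if visible neuron $m$ emits

$$O^0_m(t)=\alpha_tx_m+(\text{a function of what it has received and of noise}),$$

where $\alpha_t$ is a deterministic coefficient common to all visible neurons. Noise independent of $x$ may also enter the hidden neurons.

Output recirculation and error recirculation are passive. So are all the convex-combination and multiple-cycle variants in [1], and the rules of [3, 5].

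### 3.3 The Order of an Algorithm

Some restriction on the local functions is needed, since interleaving digits would pack any number of reals into one. We call a set or function *tame* if it is definable in a fixed o-minimal structure containing the exponential [10, 11]. Anything computed by boundedly many arithmetic operations, comparisons, exponentials and logarithms is tame, whether or not it is continuous.

We use the following standard facts [10].

- Tameness is preserved by first-order definitions.
- A tame set is null if its dimension is less than that of the ambient space, and otherwise has nonempty interior.
- Dimension adds over fibers and does not increase under tame maps. A tame set of dimension $0$ is finite.
- A tame family of nonempty sets has a tame selection.
- Off a closed null set, a tame map is $C^1$ with locally constant rank.

"Generic $x$" means outside finitely many such null sets.

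**Definition 3.1** An update $V$ has *order $T$* if it is tame and each component has the form below, where the $\varphi_{m,t}$ are tame and dependence on $w$ is suppressed:

$$z_0=Bx,\qquad z_t=\sum_mb_m\,\varphi_{m,t}(x_m,z_0,\dots,z_{t-1}),\qquad V_\alpha=F_\alpha(x_{j(\alpha)},z_0,\dots,z_T). \tag{2}$$

We write $z=(z_0,\dots,z_T)$.

**Lemma 3.2** *A deterministic algorithm with $T$ cycles and tame local functions has order $T$. A passive algorithm with a tame mean update has order $0$, however many cycles it uses.*

**Proof.** Put $z_t=BO^0(t)$. Everything received by any neuron up to the end of cycle $t$ is a function of $z_0,\dots,z_t$. A synapse touches at most one visible neuron. This gives (2).

In the passive case, $z_t$ is $\alpha_tz_0$ plus a function of $z_0,\dots,z_{t-1}$ and the noise. By induction it is a function of $z_0$ and the noise. Averaging over the noise gives (2) with $T=0$. ∎

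Definition 3.1 allows unlimited communication among the hidden neurons. Our lower bounds therefore remain true if backpropagation is available between hidden layers.

### 3.4 Missing a Critical Point

We say that an algorithm *misses* a critical point $w$ if one of the following holds:

1. $\bar V$ is continuous and nonzero at $w$, so that no trajectory converges to $w$.
2. The point $w$ is a limit of equilibria that are not critical points.

In neither case is $w$ an attractor.

## 4 What a Local Rule Must Compute

We say that $V$ is *exact at $w$* if there is a $d\times d$ matrix $\Lambda$ such that

$$g(w,x)=\Lambda V(w,x)+\text{const}\qquad\text{for all $x$ in some nonempty open set }U. \tag{3}$$

The set $\mathcal E$ of such $w$ is tame.

The first lemma is a finite-sample version of Osband's principle in statistics, which says that estimating equations for the same quantity differ by a matrix factor [12]. The dimension count in the second is of the type used by Sontag [13].

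**Lemma 4.1** *Let $V$ be tame and $K\ge2d+1$. For almost every training set, every critical point that is an isolated equilibrium lies in $\mathcal E$.*

**Proof.** Otherwise the training sets having such a point outside $\mathcal E$ form a tame set with nonempty interior. Select such a point $w(X)$ tamely, together with a radius within which it is the only equilibrium. On a small open box $\mathcal O$, the map $w(X)$ is $C^1$ of constant rank, and it varies by less than a lower bound for that radius. Fix $X^0\in\mathcal O$ and put $w=w(X^0)$. For $X\in\mathcal O$,

$$\bar V(w,X)=0\ \Longrightarrow\ w(X)=w\ \Longrightarrow\ \bar g(w,X)=0. \tag{4}$$

Near $X^0$, the level set $\{w(X)=w\}$ is a graph over all but at most $d$ scalar coordinates. After renumbering, the examples $Y=(x^1,\dots,x^{d+1})$ can therefore be chosen freely in a small box and completed to a training set in this level set.

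Let $\hat V(Y)$ and $\hat g(Y)$ be the sums of $V(w,\cdot)$ and $g(w,\cdot)$ over $Y$. If $\hat V(Y')=\hat V(Y)$, then the completion of $Y$ also completes $Y'$ to a training set with $\bar V=0$. By (4), $\hat g(Y')=\hat g(Y)$.

Shrink the box so that $V(w,\cdot)$ is $C^1$ on each factor and $\hat V$ has constant rank. Then $\ker D\hat V\subset\ker D\hat g$. So for each $Y$ there is a matrix $\Lambda(Y)$ with

$$D_xg(w,x^\kappa)=\Lambda(Y)\,D_xV(w,x^\kappa),\qquad \kappa=1,\dots,d+1. \tag{5}$$

Fix $Y^0$. The ranges of the matrices $D_xV(w,x^\kappa)$ are $d+1$ subspaces of $\mathbb R^d$. Hence one of them, say the first, lies in the sum $\mathcal L$ of the others.

Now vary $x^1$ and keep the other examples fixed. By constancy of rank, the range of $D_xV(w,x^1)$ stays inside $\mathcal L$. On $\mathcal L$, the matrix $\Lambda(Y)$ is determined by (5) for the fixed examples. Thus $D_xg=\Lambda(Y^0)D_xV$ on a ball. Integrating gives $w\in\mathcal E$, a contradiction. ∎

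**Lemma 4.2** *Let $K\ge2d+1$, and let $\mathcal N\subset\mathbb R^d\times\mathbb R^n$ be tame and null. For almost every training set, there are finitely many regular critical points, and each satisfies $(w,x^\kappa)\notin\mathcal N$ for all $\kappa$.*

**Proof.** Call a pair $(w,X)$ with $w$ regular *degenerate* if the ranges of $D_xg(w,x^\kappa)$, taken over some $K-1$ of the examples, fail to span $\mathbb R^d$. In that case there is a unit vector $c$ such that $\nabla_x(c^\top g)$ vanishes at those examples.

The function $c^\top g(w,\cdot)$ is analytic and nonconstant. So each of those examples lies in a set of dimension at most $n-1$. The triples $(w,c,X)$ then have dimension at most

$$d+(d-1)+nK-(K-1)<nK .$$

Hence almost every $X$ belongs to no degenerate pair.

For nondegenerate pairs, fix $(w,x^\kappa)$. The equation $\bar g=0$ confines the other examples to a manifold of dimension $n(K-1)-d$. So the nondegenerate critical pairs have dimension at most $nK$, and almost every $X$ has a finite fiber. Those with $(w,x^\kappa)\in\mathcal N$ have dimension less than $nK$, and project to a null set of training sets. ∎

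**Corollary 4.3** *Let $V$ be tame and $K\ge2d+1$, and suppose that $\mathcal E$ is null. For almost every training set, $V$ misses every regular critical point.*

**Proof.** Apply Lemma 4.2 to the union of $\mathcal E\times\mathbb R^n$ and the discontinuities of $V$. A regular critical point $w$ then lies outside $\mathcal E$ and is isolated among the critical points, and $\bar V$ is continuous there. If $\bar V(w,X)=0$, Lemma 4.1 shows that $w$ is a limit of other equilibria. Those close to $w$ are not critical. ∎

It remains to understand when exactness is possible. The next lemma uses the cut-and-paste argument of communication complexity. Rank bounds for real-valued messages go back to Abelson [14].

**Lemma 4.4** *Let $V$ have order $T$, fix $w$, and let $R(x)$ be the row space of $D_xz$.*

*(a) For generic $x$, there are diagonal matrices $H_0=I,H_1,\dots,H_T$ such that $R(x)\subset\sum_t\operatorname{row}(BH_t)$.*

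*(b) If (3) holds and $n\ge2(T+1)N_1+2$, then the columns of $J$ lie in $R(x)$ for generic $x\in U$.*

**Proof.** (a) Suppose a $C^1$ function is constant on the fibers of a map of constant rank. Then its differential lies in the row space of the derivative of that map.

Apply this to the signal $\varphi_{m,t}$, viewed as a function of $x$, and to the map $(x_m,z_0,\dots,z_{t-1})$. Its differential is $h_{tm}\,dx_m$ plus a combination of the rows of $Dz_0,\dots,Dz_{t-1}$. Put $H_t=\operatorname{diag}(h_{tm})$. The rows of $Dz_t$ then lie in $\operatorname{row}(BH_t)$ plus the span of the earlier rows, and (a) follows by induction.

(b) Choose $x\in U$ near which $(z,x_I)$ is $C^1$ of constant rank for every set $I$ of coordinates. Let $u,v\in\ker Dz(x)$ be nonzero vectors with disjoint supports. By the constant rank theorem, the fiber of $z$ through $x$ contains curves $x+u(\tau)$ and $x+v(\tau)$. They start at $x$, have velocities $u$ and $v$ there, and move only the coordinates in the respective supports.

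The point $x+u(\tau)+v(\tau)$ lies in the same fiber. This follows by induction on $t$, because $z_t$ is a sum of functions of single coordinates once $z_0,\dots,z_{t-1}$ are fixed.

On the fiber, each $V_\alpha$ depends on one coordinate. Therefore

$$V(x+u(\tau)+v(\tau))-V(x+u(\tau))-V(x+v(\tau))+V(x)=0 .$$

By (3), the same holds for $g$ when $\tau$ is small. Since $J$ and $\hat x$ are constant on the fiber, (1) gives

$$J^\top u(\tau)\,v(\tau)^\top+J^\top v(\tau)\,u(\tau)^\top=0 .$$

Taking a column at which $v(\tau)$ is nonzero, we get $J^\top u(\tau)=0$. Hence $J^\top u=0$.

Finally, $\ker Dz(x)$ has codimension at most $q=(T+1)N_1$. It is therefore spanned by vectors with at most $q+1$ nonzero entries. Each such $u$ leaves at least $q+1$ coordinates unused, and these support a nonzero kernel vector $v$. So $J^\top$ vanishes on the whole kernel, which proves (b). ∎

## 5 Analysis of Passive Recirculation

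Call $w$ *flat* if $S^L(x)$ stays in one translate of $\operatorname{row}(B)$ for all $x$. With linear outputs, a flat network reconstructs no better than PCA with $N_1$ components.

**Theorem 5.1** *Let $n\ge2N_1+2$ and $K\ge2d+1$. Consider any passive algorithm with a tame mean update and any number of cycles. For almost every training set:*

1. *every critical point that is an isolated equilibrium is flat;*
2. *every regular critical point is missed.*

**Proof.** The algorithm has order $0$, so $R(x)=\operatorname{row}(B)$. If $w\in\mathcal E$, Lemma 4.4 puts the columns of $J$ in $\operatorname{row}(B)$ on an open set of $x$, and hence for all $x$ by analyticity. Since $D_xS^L=JB$, the point $w$ is flat. The first claim now follows from Lemma 4.1.

For $w\in\mathcal E$, the matrix $[B^\top,\ J(w,0)]$ has rank at most $N_1$. This is an analytic condition on $w$. It does not hold identically, because $J(w,0)=A^L\cdots A^2$ when the biases vanish. So $\mathcal E$ is null, and Corollary 4.3 gives the second claim. ∎

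The obstruction has a simple form. Take $u,v\in\ker B$ with disjoint supports. Under passive recirculation, the two batches

$$\{x,\ x+u+v\}\qquad\text{and}\qquad\{x+u,\ x+v\}$$

give every synapse the same experience. Yet their first-layer gradients differ by $J^\top uv^\top+J^\top vu^\top$.

This also shows the limit of the analogy with random backpropagation. A random feedback matrix gives the hidden layers a second view of the error. The recirculated error $Be$ is a function of $Bx$, which they have already seen.

## 6 Analysis of Deterministic Recirculation

Visible neurons can defeat Theorem 5.1 by applying different gains, or nonlinear functions, to their errors. The question is then how many cycles they need.

### 6.1 Lower Bounds

**Theorem 6.1** *Let $V$ have order $T$ and let $K\ge2d+1$. Suppose that one of the following holds:*

*(a) $n\ge2(T+1)N_1+2$ and $n(k-T)>(T+1)N_1k$;*

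*(b) $T<N$ and $n>16\max(N_1,N)^6$.*

*Then, for almost every training set, $V$ misses every regular critical point.*

**Proof.** By Corollary 4.3, it suffices to show that $\mathcal E$ is null. Case (b) is treated in Appendix B.

In case (a), let $J_k$ consist of the first $k$ columns of $J$. For $w\in\mathcal E$ and generic $x\in U$, Lemma 4.4 gives

$$J_k=\sum_{t=0}^TH_tB^\top C_t,\qquad C_t\in\mathbb R^{N_1\times k}.$$

The pairs $(B,J_k)$ of this form are a polynomial image of a space of dimension

$$nN_1+Tn+(T+1)N_1k<nN_1+nk .$$

So a fixed nonzero polynomial $p$ vanishes on all of them. By analyticity in $x$, we have $p(B,J_k(w,0))=0$ for every $w\in\mathcal E$.

This analytic function of $w$ is not identically zero. Indeed, with zero biases, $J_k(w,0)$ consists of the first $k$ columns of $A^L\cdots A^2$. These can be prescribed freely and independently of $B$, since every hidden layer has width at least $k$. ∎

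Part (a) applies at practical sizes. For the 784–20–784 architecture simulated in [1], it rules out every $T\le12$.

### 6.2 Upper Bounds

The construction below compensates for the channel gains in advance, as in computation over multiple-access channels [15]. It uses the values of the weights, which Theorem 6.1 allows.

**Theorem 6.2** *Let $n\ge N_1$. There is a tame deterministic algorithm with $N+N_1+1$ cycles such that $V=g$ whenever all weights are nonzero and $B$ has rank $N_1$. With one hidden layer, $N$ cycles suffice. If $K\ge2d+1$, then for almost every training set these algorithms make every regular local minimum an attractor.*

**Proof.** Suppose first that there is one hidden layer. In cycle $t$, visible neuron $m$ emits $A_{mt}e_m/B_{tm}$. Hidden neuron $t$ receives $(A^\top e)_t$, and multiplying by $1-O_t(0)^2$ gives $\delta_t$.

For general depth, note that a neuron can broadcast a number to all later layers. It emits the number while the rest of its layer is silent. Every neuron of the next layer recovers it by dividing by the connecting weight, and one of them repeats it. The algorithm has three phases.

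1. In cycle $t\le N$, visible neuron $m$ emits $A_{mt}e_m/B_{1m}$. The first neuron of layer 1 receives $(A^\top e)_t$ and broadcasts it.
2. In cycle $N+i$, neuron $i$ of layer 1 broadcasts $(Bx)_i$. After this phase, every neuron in layers $2,\dots,L$ knows $A^\top e$ and $Bx$. It can therefore compute its own $\delta$, as well as $\delta^1$.
3. In the last cycle, the visible layer emits $B^\top(BB^\top)^{-1}\delta^1$, which delivers $\delta^1$ to layer 1.

In both cases, each synapse then adds $\delta_iO_j(0)-\lambda w_{ij}$.

By Lemma 4.2, for almost every training set the regular critical points are isolated and avoid the closed null set of excluded weights. Near them, learning is gradient descent. ∎

**Corollary 6.3** *Consider one hidden layer of $k$ neurons, with $n\ge k^3+3$ and $K\ge2d+1$. Every tame deterministic algorithm with fewer than $k$ cycles misses all regular critical points of almost every training set. An algorithm with $k$ cycles makes all regular local minima of almost every training set attracting.*

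**Proof.** We have $k^3+3\ge2k^2+2$, so condition (a) of Theorem 6.1 holds for every $T<k$. The second claim is Theorem 6.2. ∎

Each cycle carries $N_1$ numbers into the hidden layers, so one might expect about $N/N_1$ cycles to be enough. The theorems show that, for large $n$, a cycle is worth only one of the $N$ numbers that backpropagation sends to the last hidden layer.

## 7 Analysis of Randomized Recirculation

### 7.1 Four Cycles Suffice

Forward gradients [9] require every neuron to learn one global sum. We deliver an unbiased estimate of this sum through unknown weights. The method combines random access to a shared channel [16] with the moment test for one-sparse vectors [17].

For each example, the neurons draw independent private random variables. Hidden neuron $i$ draws a standard normal $\xi_i$. Visible neuron $m$ draws a standard normal $\zeta_m$, and becomes a *speaker* with probability $1/n$. Let $\rho=\frac1n(1-\frac1n)^{n-1}$ be the probability that a given neuron is the only speaker.

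- **Cycle 1.** The visible layer emits $0$. A hidden neuron $i$ that receives $y$ emits $(1-O_i(0)^2)(y+\xi_i)$. Visible neuron $m$ receives $y_m$ and sets $u_m=e_my_m+\zeta_m$.
- **Cycles 2, 3, 4.** Each speaker emits $1$, then $u_m$, then $u_m^2$. The other visible neurons emit $0$. Hidden neuron $i$ emits $\xi_i$ times its input.
- **Update.** Let $p_0,p_1,p_2$ be the inputs of hidden neuron $i$ in cycles 2, 3, 4. It sets $\hat\delta_i=\xi_ip_1/(\rho p_0)$ if $p_0\neq0$ and $p_0p_2=p_1^2$, and $\hat\delta_i=0$ otherwise. Visible neuron $m$ sets $\hat\delta_m=e_m$. Every synapse applies

$$\Delta w_{ij}=\eta\,(\hat\delta_i\,O_j(0)-\lambda w_{ij}), \tag{6}$$

with $O_j(0)=1$ for a bias.

Equation (6) is the product of a postsynaptic error and a presynaptic activity, as predicted in [1]. No neuron needs to know any connection weight or its own index.

**Theorem 7.1** *Suppose that all entries of $A^1,\dots,A^{L-1}$ are nonzero. Then, for any depth, widths and example $x$, the mean of (6) is $\eta\,g(w,x)$.*

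*Suppose also that examples are drawn independently and uniformly from a finite training set, and that the positive rates satisfy $\sum\eta_s=\infty$, $\sum\eta_s^2<\infty$ and $\eta_s\lambda<1$. If the weights remain bounded almost surely, then almost surely the training error converges and every limit point of the weights is a critical point.*

**Proof.** Cycle 1 computes the derivative of $S^L$ with respect to a perturbation $\xi$ of the hidden inputs $S_i$. Therefore

$$\sum_me_my_m=\sum_{i'}\delta_{i'}\xi_{i'},$$

where $i'$ runs over all hidden neurons.

In cycles 2, 3, 4, neuron $i$ receives $p_r=\sum_m\Gamma_{im}u_m^r$, summed over the speakers. The gain $\Gamma_{im}$ is a polynomial in $\xi$ with one nonzero monomial for each path from $m$ to $i$. So all the gains are nonzero almost surely. Condition on $\xi$ and on the set of speakers. We have

$$p_0p_2-p_1^2=\sum_{m<m'}\Gamma_{im}\Gamma_{im'}(u_m-u_{m'})^2 .$$

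There are three cases.

- With no speaker, $p_0=0$.
- With two or more speakers, the displayed expression is a nonzero polynomial in the $u_m$, which have a joint density. The test fails almost surely.
- With a single speaker $m$, the test succeeds and $p_1/p_0=u_m$.

Hence

$$\mathbb E[\hat\delta_i\mid\xi]=\xi_i\sum_me_my_m=\xi_i\sum_{i'}\delta_{i'}\xi_{i'},$$

and $\mathbb E\hat\delta_i=\delta_i$. This proves the first claim.

The second moment $\mathbb E\hat\delta_i^2=\rho^{-1}\,\mathbb E[\xi_i^2\sum_mu_m^2]$ is bounded on bounded sets of weights. The required weights also stay nonzero almost surely, since each is multiplied by $1-\eta_s\lambda$ and then receives either $0$ or an increment with a density.

Thus the algorithm is stochastic gradient descent on a smooth tame function, with martingale noise of locally bounded variance. For such iterations, with the stated rates and almost surely bounded iterates, Davis et al. [18] prove that the values converge and that all limit points are critical. ∎

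This is an existence result. The estimate has a large variance, and the equality test assumes exact arithmetic.

### 7.2 The Cost of Using Few Cycles

The bounds of Section 6 concern exactness. At random weights there is also an approximate version, which applies to randomized algorithms.

Let $\Pi$ be the orthogonal projection onto $\ker B$. The last hidden layer needs $A^\top e$, whose transposed derivative along $\ker B$ is $\Pi A$. For a fixed outcome of the random choices, a tame estimate of $A^\top e$ formed there is a function of $z$. By Lemma 4.4(a), at generic $x$ its transposed derivative along $\ker B$ has the form

$$G=\Pi\sum_{t=0}^TH_tB^\top C_t,\qquad C_t\in\mathbb R^{N_1\times N}. \tag{7}$$

**Theorem 7.2** *Fix $N_1$, $T<N$ and $\varepsilon>0$. Let $A$ and $B$ have independent standard normal entries. With probability tending to $1$ as $n\to\infty$, every matrix of the form (7) satisfies*

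$$\langle G,\Pi A\rangle^2\le(T/N+\varepsilon)\,\|G\|_F^2\,\|\Pi A\|_F^2 .$$

*On this event, a random $G$ of the form (7) with mean $\Pi A$ has $\mathbb E\|G\|_F^2\ge\|\Pi A\|_F^2/(T/N+\varepsilon)$.*

**Proof.** Let $f_C(a,b)$ be the squared distance from $a$ to the affine space $C_0^\top b+\operatorname{span}\{C_t^\top b:1\le t\le T\}$. Multiplying by $\Pi$ changes a matrix only by a term of the form $B^\top C$. So for every scalar $\tau$,

$$\|\Pi A-\tau G\|_F^2\ge\inf_C\sum_mf_C(a_m,b_m).$$

Given $b_m$, the variable $f_C(a_m,b_m)$ stochastically dominates $\chi^2_{N-T}$. For each $M$, the functions $\min(f_C,M)$ form a bounded semialgebraic family. This family has finite VC dimension and obeys the uniform law of large numbers [10, 19]. Letting $M\to\infty$ shows that the infimum is at least $(N-T-o(1))n$.

Since $\|\Pi A\|_F^2\le(N+o(1))n$, minimizing over $\tau$ gives the first claim. The second follows by taking expectations and applying the Cauchy–Schwarz inequality. ∎

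The factor $N/T$ is attained by sending $T$ randomly chosen coordinates of $A^\top e$, as in Theorem 6.2, and rescaling them.

## 8 Conclusion

A circular tanh autoencoder does not need a learning channel. However, within the tame model and for generic data, recirculating outputs or errors does not make its regular critical points attracting. The visible layer must do more. It can spend about one cycle for each neuron of the last hidden layer, or it can randomize and accept a noisy gradient.

Several questions remain. For deep networks, the exact number of deterministic cycles lies between $N$ and $N+N_1+1$, and our lower bound $N$ requires a very wide visible layer. Our theorems do not bound the excess error of passive rules. They also do not exclude trajectories that converge to a critical point lying among noncritical equilibria. Finally, the lower bounds leave open what can be gained from synapses that keep internal state across examples.

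## Appendix A. Regular Points

We use Ax's theorem [20]. Let $u_1,\dots,u_r$ be analytic functions on a connected domain, linearly independent over $\mathbb Q$ modulo constants. Then the field generated by the $u_i$ and the $e^{u_i}$ has transcendence degree at least $r+\operatorname{rank}Du$ over the constants. For related identifiability results, see Fefferman [21].

**Lemma A.1** *Assume (G). As functions of $x$:*

1. *the hidden activities are algebraically independent over $\mathbb R$;*
2. *the coordinates of $x$ are algebraically independent over the field $\mathbb F$ generated by the hidden activities and the outputs.*

**Proof.** Put $s=Bx$, and note that $\tanh S$ and $e^{2S}$ generate the same field.

Suppose that the components of $S^1,\dots,S^h$ are independent over $\mathbb Q$ modulo constants. This is true for $h=1$. These components lie in the field generated by $s,O^1,\dots,O^h$, and their derivative has rank $N_1$. By Ax's theorem, all components of $s,O^1,\dots,O^h$ are algebraically independent.

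Now $S^1,\dots,S^{h+1}$ are affine in $s,O^1,\dots,O^h$ respectively. If $h+1<L$, the hypothesis on the rows of $A^{h+1}$ therefore continues the induction. This proves the first claim.

Linear outputs do not enlarge the field. For logistic outputs, adjoin a maximal set of the $S^L_m$ that preserves independence over $\mathbb Q$ modulo constants, and apply Ax's theorem again. The remaining outputs are algebraic over the field generated by the exponentials already used. In either case, $s$ is algebraically independent over $\mathbb F$.

Finally, complete $s$ to a system of linear coordinates on $\mathbb R^n$. The new coordinates are algebraically independent over $\mathbb F(s)$, whose elements depend only on $s$. ∎

For a direction $c\in\mathbb R^d$, we denote its blocks by $\dot A^h$, $\dot\beta^h$ and $\dot B=\dot A^1$, and the derivative along $c$ by $\partial_c$. Then

$$c^\top g=e^\top\partial_cS^L-\lambda c^\top w,\qquad \partial_cS^L=J\dot Bx+v, \tag{8}$$

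where the entries of $J$ and $v$ are polynomials in the hidden activities.

**Proof of Proposition 2.1.** Suppose that $c^\top g$ is constant. By Lemma A.1,

$$(x-\hat x)^\top(J\dot Bx+v)=\text{const}$$

is a polynomial identity in $x$ over $\mathbb F$. Its quadratic terms show that $J\dot B$ is antisymmetric. Write

$$J\dot B=\sum_i\big(1-(O^1_i)^2\big)\,\omega_ir_i^\top,$$

where $r_i^\top$ is row $i$ of $\dot B$ and $\omega_i=\partial S^L/\partial O^1_i$. The vector $\omega_i$ is a polynomial in the activities of layers $2,\dots,L-1$. It is nonzero, because some path of nonzero weights leads from $i$ to an output, and different paths to that output contribute different leading monomials.

Comparing coefficients of $(O^1_i)^2$ shows that $\omega_ir_i^\top$ is antisymmetric. It has rank at most one, so it is zero. Thus $\dot B=0$. The linear terms then give $v=0$, and so $\partial_cS^L=0$.

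Now suppose that $\partial_cS^h=0$ for some $h\ge2$. Then

$$\dot A^hO^{h-1}+\dot\beta^h+\sum_j\big(1-(O^{h-1}_j)^2\big)\,A^h_{\cdot j}\,\partial_cS^{h-1}_j=0 .$$

Here $\partial_cS^{h-1}$ involves only activities below layer $h-1$. Comparing coefficients in $O^{h-1}$ gives $\partial_cS^{h-1}=0$, $\dot A^h=0$ and $\dot\beta^h=0$. Descending to $\partial_cS^1=\dot\beta^1$, we obtain $c=0$. ∎

## Appendix B. Proof of Theorem 6.1(b)

Let $w\in\mathcal E$ satisfy (G). We show that $(A,B)$ lies in a fixed null set. Since almost every $w$ satisfies (G), this proves that $\mathcal E$ is null. Write

$$O=O^{L-1},\qquad D=\operatorname{diag}(1-O_i^2),\qquad \theta=(1,O,\delta^1)\in\mathbb R^{1+N+N_1},$$

and let $1_i$ denote the $i$th coordinate vector.

### B1. A Basis of Locally Computable Directions

The matrix $\Lambda$ in (3) is invertible. Otherwise some $c^\top g$ with $c\ne0$ would be constant on $U$, and hence everywhere, contradicting Proposition 2.1. So there is a basis $c_1,\dots,c_d$ of $\mathbb R^d$ such that $c_\alpha^\top g=V_\alpha+\text{const}$ on $U$.

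Since $V_\alpha$ is a function of $(x_{j(\alpha)},z)$, the argument of Lemma 4.4(a) gives, for generic $x\in U$,

$$\nabla_x(c_\alpha^\top g)\in\sum_t\operatorname{row}(BH_t)+\mathbb R\,1_{j(\alpha)} .$$

The matrices $H_t$ do not depend on $\alpha$.

Differentiating (8) along $\ker B$ shows that, modulo $\operatorname{row}(B)$,

$$\nabla_x(c^\top g)\equiv\partial_cS^L+\dot B^\top\delta^1 .$$

Coordinate $m$ of the right side is $a_m^\top\partial_cO+\mu_m(c)^\top\theta$, where $\mu_m(c)=(\dot\beta^L_m,\dot a_m,\dot b_m)$ does not depend on $x$. Hence there are vectors $C_{t,\alpha}(x)\in\mathbb R^{N_1}$ such that

$$a_m^\top\partial_{c_\alpha}O+\mu_m(c_\alpha)^\top\theta=\sum_{t=0}^Th_{tm}\,b_m^\top C_{t,\alpha}\qquad\text{for all }m\ne j(\alpha), \tag{9}$$

with $h_{0m}=1$.

### B2. Test Points

For a tuple $M=(M^1,\dots,M^N)$ of $N\times(1+N+N_1)$ matrices, put

$$\Delta_M=\det\big(D+[M^1\theta,\dots,M^N\theta]\big).$$

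This analytic function of $x$ is never identically zero. Suppose that it were. By Lemma A.1, it would be the zero polynomial in $x$ over $\mathbb F$. Substituting $\hat x$ for the indeterminate $x$ replaces $\delta^1$ by $0$. What remains is a polynomial in $O$ with leading term $\prod_i(-O_i^2)$, which is nonzero by Lemma A.1.

The tuples $M$ form a space of dimension $P-1$, where $P=N^2(1+N+N_1)+1$. We choose generic points $x^1,\dots,x^P\in U$ one at a time. At each step, consider the real algebraic set of those $M$ for which $\Delta_M$ vanishes at all points chosen so far. Pick one $M$ in each of its irreducible components, and choose the next point where none of these finitely many $\Delta_M$ vanishes. The dimension of the set drops at every step. Therefore

$$\text{no }M\text{ satisfies }\Delta_M(x^p)=0\text{ for all }p=1,\dots,P. \tag{10}$$

A superscript $p$ will now denote evaluation at $x^p$.

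### B3. A Constraint on Most Visible Neurons

The linear map $c\mapsto(\partial_cO(x^p))_{p\le P}$ has rank at most $NP$. So its image is spanned by the images of at most $NP$ of the basis vectors $c_\alpha$. Discard the corresponding visible neurons $j(\alpha)$.

Perturbing the bias of neuron $i$ in the last hidden layer gives $\partial_cO=D1_i$. Hence some combination of the selected basis vectors gives $D^p1_i$ at every test point. Take this combination of the equations (9) for each $i$, and stack the results. We obtain matrices $C^p_t\in\mathbb R^{N_1\times N}$, independent of $m$, and matrices $M_m$, independent of $p$, such that

$$D^pa_m+M_m\theta^p\ \in\ (C_0^p)^\top b_m+\operatorname{span}\{(C^p_t)^\top b_m:1\le t\le T\} \tag{11}$$

for all $p$ and all remaining $m$.

### B4. Counting Dimensions

Regard $\pi=(\theta^p,C^p_t)_{p,t}$ as a parameter, subject to the semialgebraic condition (10). It determines the $D^p$. Since $T+1\le N$, it has at most $P(N+N_1+N^2N_1)$ free coordinates.

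Call a pair $(a,b)\in\mathbb R^N\times\mathbb R^{N_1}$ *admissible* for $\pi$ if it satisfies (11) for all $p$ with some matrix in place of $M_m$. For fixed $b$, the admissible $a$ form an affine subspace, possibly empty.

This subspace is proper. Otherwise, subtract (11) for $a=0$ from (11) for $a=1_i$. This gives matrices $M^i$ such that, for each $p$, all $N$ vectors $D^p1_i+M^i\theta^p$ lie in one subspace of dimension at most $T<N$. Then $\Delta_M(x^p)=0$ for all $p$, contradicting (10).

So the admissible pairs form a semialgebraic set of codimension at least one. At least $n-NP$ of the pairs $(a_m,b_m)$ are admissible for the same $\pi$. Taking the union over $\pi$ and over the finitely many choices of discarded neurons, we find that $(A,B)$ lies in a fixed semialgebraic set of codimension at least

$$n-P\,(2N+N_1+N^2N_1).$$

Put $W=\max(N_1,N)$. Both $P$ and $2N+N_1+N^2N_1$ are at most $4W^3$. The codimension is therefore positive when $n>16W^6$. ∎
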